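# Limits of Compiling Derived Predicates into Description Logic Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Derived predicates and description logic (DL) ontologies are two ways of adding implicit knowledge to a planning task. Planning with many Horn ontologies can be compiled into PDDL with derived predicates. We ask whether, conversely, an ontology can replace derived predicates. We mainly consider compilations that bound the new plan length in terms of the old one and are *local*, meaning that the initial state is translated by constant-depth circuits of polynomial size.

Unary derived predicates with positive two-variable recursion can be compiled into $\mathcal{EL}$. In contrast, a domain with one recursive three-variable Datalog rule has no local compilation into *any* ontology language over unary and binary predicates. This needs no complexity assumption and no bound on the size of the compiled domain. For the $k$-variable version of the rule, enlarging the object set from $n$ to $O(n^{k/2-\varepsilon})$ does not help, whereas $n^{\lceil k/2\rceil}$ objects suffice for $\mathcal{EL}$. For Horn-$\mathcal{SRIQ}$ with unique names, local compilation fails even if all predicates are at most binary, and a non-local compilation of PDDL would place all of P in a fixed polynomial amount of space.

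## 1 Introduction

A planning task describes an initial state, a goal, and actions that change the state. The conditions of actions often refer to facts that are inferred rather than stored. The planning language PDDL infers them with *derived predicates*, which are defined by recursive rules. *Explicit-input knowledge and action bases (eKABs)* instead infer them from a DL ontology under open-world semantics (Calvanese et al. 2016).

Borgwardt et al. (2022) compared the two formalisms using compilation schemes. They compiled Horn-$\mathcal{ALCHOIQ}$ eKABs into PDDL in polynomial size. They also showed that this is impossible for Horn-$\mathcal{SROIQ}$, $\mathcal{SH}$, and $\mathcal{ALCI}$ unless the weak exponential hierarchy collapses. They informally describe the outcome as a boundary between ontologies that match the expressivity of PDDL and ontologies that exceed it. However, their theorems concern only the direction from ontologies to PDDL, as do later compilations (John and Koopmann 2024; Borgwardt, Nhu, and Röger 2025, 2026). Since eKABs have no derived predicates, the other direction is not automatic.

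This paper studies that direction. The closest known result is that derived predicates cannot be compiled into plain PDDL with polynomial growth of domains and plans, unless ExpTime = PSpace (Thiébaux, Hoffmann, and Nebel 2005). That argument uses the high complexity of evaluating rules. It gives nothing once the ontology language is itself ExpTime-hard, or once large domains are allowed.

We allow compiled domains of any size and any bound on the new plan length in terms of the old one. Except in the last theorem, we require the translation of the initial state to be *local*, that is, computable by constant-depth circuits of polynomial size. The scheme of Borgwardt et al. (2022) is local, since it leaves the initial state unchanged.

We first show that unary derived predicates with positive recursion over $k$ variables can be simulated in $\mathcal{EL}$ using $n^{\lceil k/2\rceil}$ objects in place of $n$. For $k=2$, this is an ordinary compilation scheme. Our main result is that, for $k\ge3$, no ontology over unary and binary predicates manages with $O(n^{k/2-\varepsilon})$ objects. The exponent is thus exact for even $k$, and local compilation schemes cease to exist at three variables. With respect to polynomial local schemes, Horn-$\mathcal{ALCHOIQ}$ eKABs are therefore *strictly less* expressive than PDDL. Horn-$\mathcal{SROIQ}$ eKABs are *incomparable* with PDDL, unless the above hierarchy collapses.

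The hard domain has a basic predicate of arity $k$, which the actions of an eKAB may read and rearrange freely. For Horn-$\mathcal{SRIQ}$ with unique names, we also prove an unconditional lower bound for a domain whose predicates are at most binary. For this logic, we finally exclude non-local schemes under an assumption about time and space.

Our lower bounds use random restrictions (Ajtai 1983; Furst, Saxe, and Sipser 1984; Håstad 1986). The execution of an eKAB plan resembles a *compression game*, in which a shallow circuit talks to an all-powerful party. Our first hard function is inspired by the round separations for these games, which combine pointer jumping with parity (Chattopadhyay and Santhanam 2012; Oliveira and Santhanam 2015). In addition, we must handle the choice among polynomially many plans and fit the function into one unary rule. Arity arguments are also known for generalized quantifiers on unordered structures (Hella 1996), but a compilation may add an order or any other built-in relation.

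## 2 Preliminaries

We follow the definitions of Borgwardt et al. (2022).

**Description Logics.** A *state* is a set of ground atoms over a finite set $\mathcal O$ of objects. Its *ABox* consists of its unary and binary atoms. A *TBox* $\mathcal T$ is a finite set of first-order (FO) sentences over unary and binary predicates, and each DL restricts their shape. An $\mathcal{EL}$ TBox consists of inclusions between concepts built from concept names, $\top$, $\sqcap$, and $\exists r.C$. Unions of conjunctive queries (UCQs) also use only unary and binary predicates. Hence the ABox of a state determines whether it is consistent with $\mathcal T$ and which UCQs it entails.

**PDDL with Derived Predicates.** A *domain* $\Delta$ has basic predicates, derived predicates, actions, and a stratified set of rules $P(\vec x)\leftarrow\varphi(\vec x)$ with FO bodies. States contain only basic atoms. The derived atoms are computed as least fixpoints, stratum by stratum.

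An action has parameters, an FO precondition, and universally quantified conditional effects that add or delete basic atoms. Additions take precedence over deletions. A *task* $(\Delta,\mathcal O,I,G)$ also has an initial state $I$ and a goal $G$. A *plan* is an applicable sequence of ground actions that leads from $I$ to a state satisfying $G$. Its size, or length, is its number of actions.

**eKABs.** An eKAB domain has a TBox instead of rules, and its predicates may have any arity. Its conditions are FO combinations of closed-world atoms and atoms $[q(\vec x)]$. The latter hold if the state and the TBox entail the UCQ $q$. Quantifiers outside brackets range over $\mathcal O$. All states visited by a plan must be consistent with the TBox. As in Borgwardt et al. (2022), goals in both formalisms are single closed-world atoms.

**Compilations.** A *compilation scheme* from PDDL to eKABs maps $(\Delta,\mathcal O,I,G)$ to
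$$\big(f_\delta(\Delta),\ \mathcal O\cup f_o(\Delta),\ f_i(\mathcal O,I),\ f_g(\mathcal O,G)\big).$$
One task must have a plan iff the other does, and $f_i,f_g$ must be computable in polynomial time. The scheme is *polynomial* if $f_\delta$ and $f_o$ have outputs of polynomial size. It *preserves plan size polynomially* if shortest plans grow at most polynomially, and *exactly* if they grow by at most an additive constant.

To count objects, we use a variant of this notion. A family of Boolean functions is $\mathrm{AC}^0$ if it has circuits of unbounded fan-in, depth $O(1)$, and size $n^{O(1)}$. No uniformity is required.

**Definition 1.** A *local simulation* of a PDDL domain $\Delta$ *with $N(n)$ objects* consists of an eKAB domain $\Delta'$ and a function $\beta\colon\mathbb N\to\mathbb N$ with the following property. For each set $\mathcal O$ of $n$ objects and each goal $G$, there are a set $\mathcal O'$ of at most $N(n)$ objects, a goal $G'$, and a map $I\mapsto I'$ such that

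- (a) $(\Delta,\mathcal O,I,G)$ has a plan iff $(\Delta',\mathcal O',I',G')$ has one;
- (b) if the first task has a plan of length $\ell$, the second has one of length at most $\beta(\ell)$; and
- (c) the truth value of each atom in $I'$ is an $\mathrm{AC}^0$ function of the atoms of $I$.

A compilation scheme is *local* if $f_i$ satisfies (c) for every domain.

Condition (c) covers translations that work atom by atom, as required by Nebel (2000). It also covers all FO-definable translations with arbitrary built-in relations. A local scheme that preserves plan size polynomially gives each domain a local simulation with $n+O(1)$ objects.

**Random Restrictions.** Let $X$ be a uniformly random assignment to a set of Boolean variables. We use processes that *reveal* variables of $X$, choosing them based on the values seen so far and on independent coins. The unrevealed variables are *live*. The assignments that agree with the revealed values form the *current subcube*. Given the history of the process, $X$ is uniform on this subcube.

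A *$p$-restriction* keeps each live variable independently with probability $p$ and reveals the others. A *$c$-junta* is a function that depends on at most $c$ variables. The *switching lemma* (Håstad 1986; see O'Donnell 2014, Chapter 4) states that a DNF or CNF of width $w$ has a decision tree of depth less than $t$ after a $p$-restriction, except with probability at most $(5pw)^t$. We need a standard consequence.

**Lemma 1.** *Fix $\gamma,\delta>0$ and consider $n^{O(1)}$ Boolean functions. Suppose that (i) they are $\mathrm{AC}^0$ and $p=n^{-\delta}$, or (ii) they are DNFs of width $O(\lambda)$ and $p=n^{-\delta}/\lambda$, where $\lambda\geq1$ may depend on $n$. Then there is a constant $c$ such that a $p$-restriction turns all of them into $c$-juntas, except with probability $O(n^{-\gamma})$.*

*Proof.* A decision tree of depth less than $t$ is a $2^t$-junta. Case (ii) thus follows from a union bound, for a large constant $t$.

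In case (i), let $d$ be the depth, and split the restriction into $d$ successive $n^{-\delta/d}$-restrictions. If all gates below some level have decision trees of depth less than $t$, then each gate on that level is a DNF or CNF of width at most $t$. The next restriction fails to give it such a tree with probability at most $(5tn^{-\delta/d})^t$. Again take a union bound, for a large constant $t$. ∎

The constant $c$ depends only on $\gamma$, $\delta$, and the constants in the hypothesis. We can therefore apply the lemma to functions that depend on the history of a process.

## 3 Compiling Derived Predicates into TBoxes

We start with two grounding constructions, which show what is possible. A domain is *unary of width $k$* if all derived predicates are unary and each rule $\rho$ has the form
$$P(x_1)\leftarrow\exists x_2\dots x_k.\ \varphi_\rho(x_1,\dots,x_k)\wedge\psi_\rho .$$
Here $\varphi_\rho$ is any FO formula over basic predicates, and $\psi_\rho$ is a conjunction of derived atoms $Q(x_i)$. Variables may be unused. The conditions of actions may use derived predicates arbitrarily.

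**Theorem 1.** *Every unary domain of width $k$ has a local simulation by an $\mathcal{EL}$ eKAB of polynomial size with $n^{\lceil k/2\rceil}$ objects and $\beta(\ell)=\ell+1$. For $k\le2$, this is a polynomial local compilation scheme that preserves plan size exactly.*

*Proof.* Let $d=\lceil k/2\rceil$ and pad all rules to $2d$ variables. Put $\mathcal O'=\mathcal O^d$, identifying $o$ with $(o,\dots,o)$. For all $o\in\mathcal O$, $t\in\mathcal O^d$, and $i\le d$, add to $I$ the static facts
$$\mathit{Obj}(o),\quad \mathit{Eq}(o,o),\quad \mathit{comp}_i(t,t_i),\quad \mathit{up}(t_1,t).$$

For each rule $\rho$, a new role $e_\rho(t,t')$ will store whether $\varphi_\rho$ holds for the concatenation of $t$ and $t'$. The TBox contains
$$\exists\mathit{up}.(C_\rho\sqcap\exists e_\rho.C'_\rho)\sqsubseteq P .$$
Here $C_\rho$ is the conjunction of all $\exists\mathit{comp}_i.Q$ with $Q(x_i)$ in $\psi_\rho$ and $i\le d$. Similarly, $C'_\rho$ is the conjunction of all $\exists\mathit{comp}_i.Q$ with $Q(x_{d+i})$ in $\psi_\rho$. These axioms are Datalog rules, so every state is consistent. If the roles $e_\rho$ are correct, the entailed atoms $P(o)$ are exactly the derived atoms.

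In the actions, restrict all variables to $\mathit{Obj}$, replace equality by $\mathit{Eq}$, and replace derived atoms $P(x)$ by $[P(x)]$.

It remains to maintain the roles $e_\rho$. For an action $a$ and a basic predicate $B$, let $\mathit{next}_{a,B}(\vec z)$ say that an effect of $a$ adds $B(\vec z)$, or that $B(\vec z)$ holds and no effect deletes it. This is an eKAB condition of polynomial size. Substituting these conditions into $\varphi_\rho$, relativized to $\mathit{Obj}$, expresses that $\varphi_\rho$ holds after $a$. Let $a$ delete all atoms $e_\rho(t,t')$ and add those whose components satisfy this formula.

Finally, one new action initializes the roles $e_\rho$ and sets a flag that all other actions require. The plans of the two tasks now correspond, up to this action. For $d=1$, no objects are added and $I'$ does not depend on the domain. ∎

**Theorem 2.** *Every PDDL domain has a local simulation with polynomially many objects whose TBox is $\{\exists\mathit{left}.T\sqcap\exists\mathit{right}.T\sqsubseteq T\}$. The degree of the polynomial depends on the domain.*

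*Proof.* For a fixed domain, the derived atoms are computable in time polynomial in $n$. Hence they are computed from the ground basic literals by a polynomial-size circuit of binary AND and OR gates.

Make each gate and each input an object. For an AND gate, $\mathit{left}$ and $\mathit{right}$ point to one argument each. For an OR gate, both roles point to both arguments. Further static predicates link inputs to their literals and outputs to their derived atoms. Conditions read a derived atom by testing $[T(x)]$ at its output. The actions are translated as in Theorem 1, except that they now maintain $T$ on the inputs. ∎

## 4 Non-Compilability for Arbitrary Ontologies

We now show that the additional objects are necessary, however strong the ontology is. For $k\ge3$, the domain $\Delta_k$ has the rules
$$\begin{aligned}
\mathit{Reach}(x)&\leftarrow \mathit{Src}(x),\\
\mathit{Reach}(x)&\leftarrow\exists y_1\dots y_{k-1}.\ R(y_1,\dots,y_{k-1},x)\wedge\textstyle\bigwedge_{i<k}\mathit{Reach}(y_i).
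\end{aligned}$$
Its only action has the precondition $\mathit{Tgt}(x)\wedge\mathit{Reach}(x)$ and adds the nullary goal atom $g$. This domain is unary of width $k$. For $k=3$, it describes the path systems of Cook (1974).

**Theorem 3.** *Let $k\ge3$ and $\varepsilon>0$. Then $\Delta_k$ has no local simulation with $O(n^{k/2-\varepsilon})$ objects, for any TBox over unary and binary predicates.*

The idea is as follows. With $N$ objects, an action can show the ontology only $O(N^2)$ bits, which is a small part of $R$. We hide a chain of pointers in $R$ and encode each pointer by parities, so that the actions cannot decode it themselves. Each plan step then advances only a bounded distance along the chain.

*Proof.* We may assume $\varepsilon\le1/2$. Suppose that $(\Delta',\beta)$ is such a simulation, and put $\tau=\beta(1)$ and $\delta=\varepsilon/(2k)$. Let $m$ be a large power of two. Our tasks will have $n$ objects with $m\le n\le m^{1+2\delta}$, so Lemma 1 applies with $m$ in place of $n$. The number $N$ of objects of the eKAB satisfies
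$$N^2=O\big(m^{(1+2\delta)(k-2\varepsilon)}\big)=O(m^{k-\varepsilon}).$$

For large $m$, there are thus at most $m^\gamma$ sequences of at most $\tau$ ground actions, where $\gamma$ depends only on $\Delta'$, $\tau$, and $k$. Fix the constants
$$K=\lceil(\gamma+1)/\varepsilon\rceil,\qquad L=(\tau+1)K+1 .$$

*The hard function.* An *address* is a string of $k\log_2m$ bits, which we also read as $k$ digits in base $m$. For each layer $t\in\{1,\dots,L\}$ and each address $v$, there is a *block* $(t,v)$ of Boolean variables. It consists of $(L+1)k\log_2m$ disjoint *groups* of $\lceil m^\delta\rceil$ variables each. Under an assignment $X$, the parities of these groups form $L+1$ addresses $h_1(t,v),\dots,h_{L+1}(t,v)$. Define
$$v_t=\bigoplus_{1\le u<t}h_t(u,v_u)\qquad(1\le t\le L+1),\tag{1}$$
and let $\mathit{out}(X)$ be the first bit of $v_{L+1}$. For every $t\le L$, we have:

> $(*)$ Flipping a variable in the group for the first bit of $h_{L+1}(t,v_t)$ flips $\mathit{out}(X)$.

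Indeed, such a flip leaves $v_1,\dots,v_L$ unchanged. Since $v_1$ is always zero, $(*)$ implies $\Pr[\mathit{out}(X)=1]=1/2$.

*The tasks.* Let $B=O(m^\delta\log m)$ be the size of a block. We compute $\mathit{out}(X)$ by an acyclic network of wires. In layer $t$, the network does the following.

1. Boolean gates compute wires $y_{t,i,u}$, which indicate that the $i$-th digit of $v_t$ is $u$.
2. For each digit $u$ and each $j\le B$, a *lookup wire* $z_{t,u,j}$ receives the $j$-th variable of block $(t,v)$, where $v$ is $v_t$ with its last digit replaced by $u$.
3. Boolean gates select block $(t,v_t)$ among these $m$ blocks, compute its parities, and compute $v_{t+1}$ by (1).

With gates of fan-in two, this takes $O(mB)$ wires in total.

For each wire $w$, introduce objects $w^0$ and $w^1$. The state $I_X$ contains the following facts.

- A wire $w$ with constant value $b$ gives $\mathit{Src}(w^b)$.
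- A gate $w=w_1\circ w_2$ gives $R(w_1^a,w_2^b,\dots,w_2^b,w^{a\circ b})$ for all bits $a,b$.
- If the $j$-th variable of block $(t,(u_1,\dots,u_k))$ has value $b$, this gives
$$R\big(y^1_{t,1,u_1},\dots,y^1_{t,k-1,u_{k-1}},z^b_{t,u_k,j}\big).$$
- The output wire $w$ gives $\mathit{Tgt}(w^1)$.

By induction along the network, $\mathit{Reach}(w^b)$ holds iff $w$ has value $b$. So the task has a plan of length 1 if $\mathit{out}(X)=1$, and no plan otherwise. The objects do not depend on $X$, and $m\le n\le m^{1+2\delta}$ holds for large $m$. The truth value of each atom in $I_X$ is a constant or a literal of $X$. Hence the atoms of $I'_X$ are $\mathrm{AC}^0$ functions of $X$.

*One action sequence.* Fix a sequence $\pi=a_1\dots a_\ell$ of ground actions of $\Delta'$ with $\ell\le\tau$. We claim that
$$\Pr_X[\pi\text{ is a plan from }I'_X]=O(m^{-\gamma-1}).\tag{2}$$
This proves the theorem. By a union bound, (2) implies that a plan of length at most $\tau$ exists with probability $O(1/m)$, whereas Definition 1 requires probability $1/2$.

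Let $s_0=I'_X$. Let $s_j$ result from executing the effects of $a_j$ in $s_{j-1}$, whether or not $a_j$ is applicable. The *observation* $o_j$ consists of the ABox of $s_j$, the truth value of $G'$ in $s_j$, and, for $j\ge1$, the truth value of the precondition of $a_j$ in $s_{j-1}$. Each observation has $O(N^2)$ bits. Together, they determine whether $\pi$ is a plan.

Initially, no block is marked. In round $j=0,\dots,\ell$, we perform three steps.

1. Apply a $p$-restriction with $p=m^{-\delta/(2\tau+2)}$.
2. *Mark* each block containing a live variable on which $o_j$ depends on the current subcube.
3. Reveal all variables in marked blocks.

After round $j$, the observations $o_0,\dots,o_j$ are constant on the current subcube.

The *frontier* is the least $t\le L$ for which $(t,v_t)$ is unmarked, or $L+1$ if there is none. Between rounds, the frontier $t$ and its address $v_t$ are determined by the history, because all blocks $(u,v_u)$ with $u<t$ have been revealed. We show that the following three properties hold in all rounds, except with probability $O(m^{-\gamma-1})$.

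*(A) At most $O(m^{k-\varepsilon})$ blocks are marked.* At the start of round $j$, the ABoxes of $s_0,\dots,s_{j-1}$ are constant on the subcube. So are the values of all ground atoms $[q]$ in these states. Once these values are substituted, $o_j$ is obtained from $s_0$ by at most $\tau$ layers of fixed FO formulas. Its bits are therefore $\mathrm{AC}^0$ on the subcube, with size and depth bounds independent of the history. By Lemma 1, step 1 turns them into $O(1)$-juntas, except with probability $O(m^{-\gamma-1})$. Then step 2 marks $O(N^2)$ blocks.

*(B) After step 1, every group of every unmarked block has a live variable.* Variables in unmarked blocks are revealed only by restrictions. Toss the coins for all restrictions in advance. Each variable survives all of them independently with probability at least $m^{-\delta/2}$. So a group has no survivor with probability at most $\exp(-m^{\delta/2})$, and there are polynomially many groups.

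*(C) The frontier advances by at most $K$ per round.* Consider round $j$. Assume that (A) and (B) hold up to its step 2 and that (C) held in earlier rounds. The frontier $t$ at the start of the round then satisfies $t+K\le1+(j+1)K\le L$.

Condition on the history up to step 2 and on all variables outside block $(t,v_t)$. This fixes the set of marked blocks. By (B), the addresses $h_{t+1}(t,v_t),\dots,h_{t+K}(t,v_t)$ are still independent and uniform. By (1), $v_{t+i}$ is the XOR of $h_{t+i}(t,v_t)$ with a term determined by $v_{t+1},\dots,v_{t+i-1}$. Hence $v_{t+1},\dots,v_{t+K}$ are also independent and uniform.

The frontier moves beyond $t+K$ only if all blocks $(t+i,v_{t+i})$ with $1\le i\le K$ are marked. Each layer has $m^k$ blocks, so by (A) this has probability $O(m^{-\varepsilon K})=O(m^{-\gamma-1})$.

Now suppose that (A)–(C) hold throughout. The final frontier $t$ is at most $L$, so block $(t,v_t)$ has a live variable in every group. By $(*)$, the final subcube contains an assignment $X'$ with $\mathit{out}(X')=0$. There is no plan from $I'_{X'}$. Since $X$ and $X'$ yield the same observations, $\pi$ is not a plan from $I'_X$ either. This proves (2). ∎

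For even $k$, Theorems 1 and 3 give the same exponent. By this measure, arbitrary first-order ontologies are no better than $\mathcal{EL}$. Moreover, the degree in Theorem 2 cannot be bounded independently of the domain.

**Corollary 1.** *There is no local compilation scheme from PDDL to eKABs that preserves plan size polynomially, for any DL and any size of the compiled domain. With respect to polynomial local schemes that preserve plan size polynomially:*

1. *Horn-$\mathcal{ALCHOIQ}$ eKABs are strictly less expressive than PDDL.*
2. *Unless $\mathrm{ExpTime}^{\mathrm{NP}}=\mathrm{ExpTime}$, eKABs over Horn-$\mathcal{SROIQ}$, $\mathcal{SH}$, or $\mathcal{ALCI}$ are incomparable with PDDL.*

*Proof.* Such a scheme would simulate $\Delta_3$ with $n+O(1)$ objects, contradicting Theorem 3. The statements about the direction from eKABs to PDDL are Theorems 1, 2, 5, and 6 of Borgwardt et al. (2022). ∎

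## 5 Non-Compilability for Horn-$\mathcal{SRIQ}$

Theorem 3 exploits that the state does not fit into an ABox. We now consider a domain whose state does fit, so that the lower bound must come from the weakness of the logic.

A Horn-$\mathcal{SRIQ}$ TBox in normal form has axioms
$$C_1\sqcap\dots\sqcap C_i\sqsubseteq D,\quad C\sqsubseteq\exists r.D,\quad\exists r.C\sqsubseteq D,\quad C\sqsubseteq{\le}1\,r.D,\quad r_1\circ\dots\circ r_i\sqsubseteq r .$$
The concepts are names, $\top$, or $\bot$, and roles may be inverted. As usual, the role inclusions are regular and the roles in number restrictions are simple. In this section, distinct objects denote distinct elements. The logic includes $\mathcal{EL}$ and Horn-$\mathcal{SHIQ}$.

The domain $\Delta_{\mathrm{odd}}$ has a binary basic predicate $E$ and predicates $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$ that enumerate the objects. For $b\in\{0,1\}$, it has the rules
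$$\begin{aligned}
B_0(x,y)&\leftarrow\mathit{First}(x)\wedge\mathit{First}(y),\\
P_b(x,y)&\leftarrow(B_b(x,y)\wedge\neg E(x,y))\vee(B_{1-b}(x,y)\wedge E(x,y)),\\
B_b(x,y)&\leftarrow\exists z.\ P_b(x,z)\wedge\mathit{Next}(z,y),\\
B_b(x,y)&\leftarrow\mathit{First}(y)\wedge\exists u,z.\ P_b(u,z)\wedge\mathit{Last}(z)\wedge\mathit{Next}(u,x).
\end{aligned}$$
Its only action has the precondition $\mathit{Last}(x)\wedge P_1(x,x)$ and adds the goal atom $g$. The rules scan all pairs in lexicographic order. So there is a plan of length 1 if $|E|$ is odd, and no plan otherwise.

**Theorem 4.** *$\Delta_{\mathrm{odd}}$ has no local simulation with $O(n)$ objects by a Horn-$\mathcal{SRIQ}$ eKAB with unique names.*

We need two lemmas. The first reorganizes known model constructions (Ortiz, Rudolph, and Šimkus 2011; Eiter et al. 2012) and is proved in the appendix.

**Lemma 2.** *Fix a Horn-$\mathcal{SRIQ}$ TBox and finitely many UCQs. With every ABox $\mathcal A$ over $\mathcal O$, one can associate a set $F$ of unary facts over a fixed finite signature and a directed graph $\Gamma$ on $\mathcal O\times S$, for a fixed finite set $S$, such that:*

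1. *$F$ is the least fixpoint of ground rules that do not depend on $\mathcal A$. Each rule body consists of positive $F$-facts and a condition on $O(1)$ atoms of $\mathcal A$.*
2. *The edges of $\Gamma$ are FO-definable from $\mathcal A$ and $F$.*
3. *Consistency and the answers to the UCQs are FO-definable from $\mathcal A$, $F$, and the reachability relation of $\Gamma$.*

The second lemma makes a small fixpoint constant by revealing few variables.

**Lemma 3.** *Consider finitely many ground rules over at most $M$ atoms. Suppose that each body consists of positive atoms and a guard that is a $c$-junta on the current subcube. There is a revealing process after which the least fixpoint is constant on the subcube. Except with probability $e^{-M/4}$, it reveals at most $c2^{c+1}M$ variables.*

*Proof.* Start with $Z=\emptyset$. Choose a rule whose body atoms are in $Z$, whose head is not, and whose guard is not identically false on the current subcube. Reveal the variables of the guard. If it is true, add the head to $Z$. Repeat until no such rule remains.

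At every point of the final subcube, all atoms of $Z$ are derivable and $Z$ is closed under the rules. So $Z$ is the least fixpoint there.

Each trial succeeds with conditional probability at least $2^{-c}$, and there are at most $M$ successes. By the Chernoff bound, more than $2^{c+1}M$ trials occur with probability at most $e^{-M/4}$. ∎

Lemma 3 handles $F$. It does not handle reachability in $\Gamma$, which has as many atoms as $E$. For this we use the sampling idea of Ullman and Yannakakis (1991): a long path passes through a small random set of vertices. Short paths are left to the switching lemma.

*Proof of Theorem 4.* Suppose that $(\Delta',\beta)$ is such a simulation, and let $\tau=\beta(1)$. Fix an enumeration of $n$ objects, and let $X\in\{0,1\}^{n^2}$ encode $E$. There are at most $n^\gamma$ action sequences of length at most $\tau$, for some constant $\gamma$. As before, it suffices to show that each such sequence $\pi=a_1\dots a_\ell$ is a plan with probability $O(n^{-\gamma-1})$. Below, we discard a constant number of events of this probability.

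Put
$$\delta=2^{-\tau-5},\qquad\alpha_j=8\delta(2^j-1),\qquad\lambda_j=n^{\alpha_j+4\delta}.$$
Then $\alpha_0=0$, $\alpha_{j+1}=2\alpha_j+8\delta$, and $\alpha_{\tau+1}=1/2-8\delta$.

*An approximate execution.* Apply Lemma 2 to the TBox and the UCQs of $\Delta'$. For $j=0,\dots,\ell$, choose a set $H_j\subseteq\mathcal O'\times S$ by including each vertex with probability $n^\delta/\lambda_j$, independently of everything else. By the Chernoff bound, we may assume that $|H_j|=O(n^{1+\delta}/\lambda_j)$.

The *approximate execution* of $\pi$ evaluates conditions and consistency by the formulas of Lemma 2, with one change. In the $j$-th state, it treats a vertex as reachable from another only if there is a walk between them that has length at most $\lambda_j$ or visits $H_j$.

Fix an assignment and consider the graph of the $j$-th state of its true execution. For each pair of vertices at finite distance greater than $\lambda_j$, fix a shortest path. The set $H_j$ misses this path with probability at most $\exp(-n^\delta)$. If no such path is missed for any $j$, the two executions coincide, by induction on $j$. By a union bound, we may assume that they coincide on $X$ and on all $n^2$ assignments that differ from $X$ in one variable.

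*Simplifying the approximate execution.* We reveal variables in rounds $j=0,\dots,\ell$ and maintain the following invariant. At the start of round $j$, at least $n^{2-\alpha_j}$ variables are live. Moreover, the $j$-th approximate state and the results of all earlier checks are $\mathrm{AC}^0$ on the current subcube. For $j=0$, this holds by locality. Round $j$ has three steps.

1. Apply an $n^{-\delta}$-restriction. By Lemma 1(i), all ABox atoms become $O(1)$-juntas. By Lemmas 2 and 3, revealing $O(n)$ further variables makes $F$ constant.
2. The edges of $\Gamma$ are now $\mathrm{AC}^0$. Another $n^{-\delta}$-restriction turns them into $O(1)$-juntas. Reachability from and to the vertices of $H_j$ is a least fixpoint over $O(n|H_j|)$ atoms, with edges as guards. By Lemma 3, revealing $O(n^{2-\alpha_j-3\delta})$ further variables makes it constant.
3. The existence of a walk of length at most $\lambda_j$ between two given vertices is a DNF of width $O(\lambda_j)$. Apply an $(n^{-\delta}/\lambda_j)$-restriction. By Lemma 1(ii), all these DNFs become $O(1)$-juntas.

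Approximate reachability now consists of $O(1)$-juntas. By Lemma 2, the consistency check for this state, the next precondition, and the next state are $\mathrm{AC}^0$.

We count the live variables using Chernoff bounds. After the first two restrictions, $\Omega(n^{2-\alpha_j-2\delta})$ variables are live, and Lemma 3 reveals only a vanishing fraction of this number. After step 3, $\Omega(n^{2-2\alpha_j-7\delta})$ variables remain. For large $n$, this exceeds $n^{2-\alpha_{j+1}}$. All these numbers are at least $n^{3/2}$, so the error probabilities are exponentially small. The invariant is preserved.

After the last round, whether the approximate execution accepts $\pi$ as a plan is an $\mathrm{AC}^0$ function. One more $n^{-\delta}$-restriction turns it into an $O(1)$-junta and leaves more than $n$ variables live. Flip a live variable outside the junta to obtain $X'$. Then $\pi$ is a plan for both $X$ and $X'$ or for neither. One of them has an even number of edges, so $\pi$ is a plan for neither. ∎

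Finally, we drop locality. A general scheme can evaluate the rules of any one fixed domain inside $f_i$. However, $f_i$ has a single polynomial time bound for all domains.

**Theorem 5.** *Suppose that some compilation scheme from PDDL to Horn-$\mathcal{SRIQ}$ eKABs with unique names preserves plan size polynomially. The scheme need not be local or polynomial. Then there is a constant $c$ such that every language in P is decidable simultaneously in polynomial time and space $O(n^c)$.*

*Proof.* Encode a binary word $w$ of length $n$ as a state $I_w$ with $n$ objects, a linear order, and one unary predicate. Every language in P is definable over these states in least fixpoint logic (Immerman 1986; Vardi 1982), and hence by PDDL rules (Grundke and Röger 2026). Add one action that achieves $g$ if the rules accept, and call the resulting domain $\Delta$. Then $w$ is in the language iff the compiled task has a plan of length at most $\tau$, for a constant $\tau$.

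Our algorithm contains $f_\delta(\Delta)$ and $f_o(\Delta)$ as constants. It computes and stores $s_0=f_i(\mathcal O,I_w)$ and the compiled goal. This takes time and space $O(n^c)$ for some $c\ge3$ that does not depend on $\Delta$.

It then tries each of the polynomially many action sequences of length at most $\tau$. For each state $s_j$ in turn, it computes and stores the ABox, the set $F$, and the reachability relation of $\Gamma$. These occupy $O(n^2)$ bits. The other atoms of $s_j$ are never stored. By Lemma 2, every atom of $s_j$ is defined by an FO formula of bounded size from $s_0$, the action parameters, and the data stored for earlier states. It can thus be recomputed in polynomial time and logarithmic space. Preconditions, consistency, and the goal are checked in the same way. ∎

The conclusion of Theorem 5 would imply P ≠ PSpace, by the space hierarchy theorem. By padding, it would also give $\mathrm{DTime}(2^n)\subseteq\mathrm{DSpace}(2^{\varepsilon n})$ for every $\varepsilon>0$. For comparison, the simulation of Williams (2025) gives this for $\varepsilon>1/2$, without preserving the running time.

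## 6 Conclusion

We have shown that, under local compilations, no ontology language over unary and binary predicates can replace derived predicates. The obstacle is the number of objects. With polynomially many objects, one $\mathcal{EL}$ axiom suffices, but no fixed polynomial works for all domains. For unary domains, local compilation schemes exist up to width two and fail from width three on.

Several questions remain. For odd $k\ge3$, our bounds leave a gap between the exponents $k/2$ and $(k+1)/2$. Theorems 4 and 5 do not cover nominals, and our result on non-local schemes is conditional. We also do not know whether Horn ontologies can locally simulate, with $O(n)$ objects, all unary domains whose basic predicates are at most binary.

## A Proof of Lemma 2

A model is *universal* if it maps homomorphically into every model, fixing the objects. A UCQ is entailed iff it holds in a universal model. For a role $r$, let $L_r$ be the set of words obtained from $r$ by repeatedly replacing the right-hand side of a role inclusion, or of its inverse, by the left-hand side. A role $r$ is simple if $L_r$ contains only one-letter words.

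We use two published facts.

- For regular role inclusions, each $L_r$ is accepted by a finite automaton (Horrocks, Kutz, and Sattler 2006). We take these automata without empty transitions.
- Without role chains of length at least two, a consistent knowledge base with one object has a universal model that is a tree rooted at this object, apart from loops at the root (Eiter et al. 2012).

### A.1 Removing Role Chains

Obtain $\mathcal T_0$ from the given TBox $\mathcal T$ by deleting all role inclusions with chains of length at least two. Moreover, replace each axiom $\exists r.C\sqsubseteq D$ using fresh concept names $Z_p$ for the states $p$ of the automaton for $L_r$. The new axioms are

- $C\sqsubseteq Z_p$ for final states $p$;
- $\exists s.Z_{p'}\sqsubseteq Z_p$ for transitions from $p$ to $p'$ on $s$; and
- $Z_p\sqsubseteq D$ for the initial state $p$.

Every model of $\mathcal T$ expands to a model of $\mathcal T_0$: let $Z_p$ hold wherever there is a walk into $C$ that is accepted from $p$.

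Conversely, let $\mathcal J$ be a model of $\mathcal T_0$. Obtain $\mathcal J^+$ by adding an $r$-edge between the endpoints of each walk that spells a word in $L_r$. This satisfies the role inclusions and leaves simple roles unchanged. The axioms for $Z_p$ ensure that $\exists r.C\sqsubseteq D$ holds. So $\mathcal J^+$ is a model of $\mathcal T$.

Thus $\mathcal T$ and $\mathcal T_0$ are consistent with the same ABoxes. If $\mathcal U$ is universal for $\mathcal T_0\cup\mathcal A$, then $\mathcal U^+$ is universal for $\mathcal T\cup\mathcal A$ over the original signature.

### A.2 Building a Universal Model

Let $\mathcal A_{ab}$ contain the atoms of $\mathcal A$ that mention no objects other than $a$ and $b$. Let $(F_a)_{a\in\mathcal O}$ be the least family with the following property: for all $a,b$, possibly equal, $F_a$ contains each atom that mentions only $a$ and is entailed by
$$\mathcal T_0\cup F_a\cup F_b\cup\mathcal A_{ab}.\tag{3}$$
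We regard loops $r(a,a)$ as unary facts. Then $F=\bigcup_aF_a$ satisfies item 1 of the lemma.

Let $\mathcal A^*$ contain, for all $a,b$, the atoms over $\{a,b\}$ entailed by (3). All of them follow from $\mathcal T_0\cup\mathcal A$, and each $\mathcal A^*_{ab}$ is closed under $\mathcal T_0$-entailment. Up to renaming, there are finitely many sets of the form (3). Hence $\mathcal A^*$ is FO-definable from $\mathcal A$ and $F$.

The ABox is inconsistent if $\mathcal A^*$ contains some $\bot(a)$, or if two distinct successors in $\mathcal A^*$ violate a number restriction. Both conditions are FO-definable. We construct a universal model when neither holds.

For each $a$, take a tree-shaped universal model $\mathcal U_a$ of $\mathcal T_0\cup F_a$, chosen to depend only on $F_a$ up to renaming. Its root satisfies exactly the atoms in $F_a$. Delete the subtree of a child $d$ of $a$ if there are an axiom $C\sqsubseteq{\le}1\,r.D$ and an object $b\ne a$ such that

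- $C(a)$, $r(a,d)$, and $D(d)$ hold in $\mathcal U_a$; and
- $r(a,b)$ and $D(b)$ are in $\mathcal A^*$.

Call the remaining tree $\mathcal V_a$. Let $\mathcal U$ be the union of $\mathcal A^*$ and the disjoint trees $\mathcal V_a$.

Suppose that $d$ is deleted because of $b$. Every model of $\mathcal T_0\cup\mathcal A^*_{ab}$ receives a homomorphism from $\mathcal U_a$, and the number restriction forces it to map $d$ to $b$. Since $\mathcal A^*_{ab}$ is closed under entailment, $b$ has all concept names of $d$, and $(a,b)$ has all roles of $(a,d)$. So the existential restrictions at $a$ remain satisfied.

The number restrictions at $a$ also hold. A violation within $\mathcal U_a$ is impossible, one within $\mathcal A^*$ was excluded, and one involving a child and another object was removed by the deletion. The remaining non-root elements keep their neighborhoods. All other axioms concern one element or one edge, so they hold within the trees and, by closure, within $\mathcal A^*$.

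Thus $\mathcal U$ is a model of $\mathcal T_0\cup\mathcal A$. It is universal, since every model satisfies $\mathcal A^*$ and receives a homomorphism from each $\mathcal U_a$.

The *color* of $a$ consists of $F_a$, up to renaming, and the set of pairs $(r,D)$ such that $r(a,b),D(b)\in\mathcal A^*$ for some $b\ne a$. There are finitely many colors, and they are FO-definable. The color of $a$ determines $\mathcal V_a$ up to isomorphism.

### A.3 Answering Queries

Let $S$ be the disjoint union of the state sets of the automata for all roles. The graph $\Gamma$ has two kinds of edges.

- For $a\ne b$, it has an edge from $(a,p)$ to $(b,p')$ if $s(a,b)\in\mathcal A^*$ for some transition from $p$ to $p'$ on $s$.
- It has an edge from $(a,p)$ to $(a,p')$ if some walk from $a$ to $a$ within $\mathcal V_a$ leads the automaton from $p$ to $p'$.

The second condition depends only on the color of $a$. For inconsistent ABoxes, we let $\Gamma$ have no edges. This gives item 2.

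Now consider a match $\mu$ of a conjunctive query in $\mathcal U^+$. For each variable $x$, let $a_x$ be the object whose tree contains $\mu(x)$. An atom $r(x,y)$ holds iff some walk in $\mathcal U$ from $\mu(x)$ to $\mu(y)$ spells a word in $L_r$. Either this walk stays within one tree, or it splits into three parts:

1. a walk within $\mathcal V_{a_x}$ from $\mu(x)$ to $a_x$, leading from the initial state to some state $p$;
2. a walk represented by a path from $(a_x,p)$ to some $(a_y,p')$ in $\Gamma$; and
3. a walk within $\mathcal V_{a_y}$ from $a_y$ to $\mu(y)$, leading from $p'$ to a final state.

Conversely, any three such parts combine into an accepted walk.

Fix which of the objects $a_x$ are equal and what their colors are. For each role atom, also fix which of the two cases applies and the states $p,p'$. There are finitely many such choices. For each choice, the remaining requirements on the elements $\mu(x)$ concern single trees. They are the concept atoms, the walks within trees, and the requirement that answer variables are mapped to roots. Whether they can all be met is determined by the choice.

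The query is therefore equivalent to a finite disjunction of formulas that existentially quantify the objects $a_x$ of the non-answer variables and test equalities, colors, and reachability in $\Gamma$. Constants are treated like answer variables. For a UCQ, we take the disjunction over its conjunctive queries, together with the inconsistency condition from Section A.2. This proves item 3. ∎
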